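# On the Number of Fixed Points for Q-Learning and Sarsa in Partially Observable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ergodic POMDP, Q-Learning and Sarsa have at least one fixed point whenever action selection is continuous in the action values. In this paper, we ask how many they can have. The answer depends on the form of the action selection rule, and smoothness alone does not decide it. We prove that under softmax the number of fixed points is finite in *every* ergodic POMDP and at *every* temperature. By contrast, every *algebraic* rule that can produce an open set of policies, in two or more dimensions, has a continuum of fixed points in some POMDP. We also determine the worst case for softmax. For given observation and action sets, if observation $o$ offers $d_o+1$ actions and can arise from $n_o$ hidden states, then the largest possible number of fixed points has order $\prod_o n_o^{d_o}$. The largest number of stable fixed points has the same order. With one observation, two actions, and $n$ states, the largest number of fixed points is exactly $2n-1$.

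## 1. Introduction

When Q-Learning is applied to a Markov decision process, there is only one table of action values at which it can come to rest. Partial observability changes this. The agent's behavior determines which hidden states lie behind each observation, and so it determines the values the agent learns (Singh et al., 1994). These values in turn determine behavior. Perkins and Pendrith (2002) showed that this loop may have no fixed point under ε-greedy action selection, but always has one under continuous action selection.

They also remarked that there may be infinitely many fixed points. Continuity excludes the first extreme, and it is natural to ask what excludes the second. An agent with a continuum of fixed points can move among different policies with no expected update to oppose it. If the fixed points are finite in number, one would like to know how fast they multiply as more states are aliased.

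Some cases are understood. Sarsa has a unique fixed point when the policy is sufficiently insensitive to the action values (Perkins & Precup, 2002). With softmax it can have two, even in a Markovian environment (Asadi & Littman, 2017). Mehta and Meyn (2026, Proposition 2.4) use analyticity to prove finiteness for Q-Learning with a normalized softmax rule and a single adjustable parameter. For the related logit equilibria of games, McKelvey and Palfrey (1995) prove finiteness for almost all games and temperatures. Müller and Montúfar (2022) bound the number of critical points of the reward over reactive policies, but these are different objects, defined by polynomial equations. We know of no earlier result that gives finiteness for all POMDPs, or the order of the number of fixed points.

In this paper, we provide both. We begin with a nine-state example in which a monotone, real-analytic rule has a closed curve of fixed points. We then show that softmax never behaves in this way, because of a transcendence property of the exponential function, and that the behavior in the example is shared by algebraic rules in general. Finally, we give matching upper and lower bounds for softmax. No genericity assumptions are made, and degenerate fixed points are included in the count.

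## 2. POMDPs, Policies, and Aliasing

We use the model of Perkins and Pendrith (2002). The state set $S$ and observation set $O$ are finite. State $s$ produces observation $o$ with probability $P_{s,o}$. The agent then takes an action $a\in A(o)=\{0,\dots,d_o\}$, which yields mean reward $r_{s,a}$ and leads to $s'$ with probability $P_{s,a,s'}$. The discount rate is $\gamma\in[0,1)$. We write

$$d=\sum_o d_o\ge 1,\qquad m=\sum_o|A(o)|,\qquad n_o=|\{s:P_{s,o}>0\}|\ge1 .$$

Thus $n_o$ measures the aliasing at $o$.

Let $\Pi$ be the set of reactive policies with all $\pi(o,a)>0$. Omitting the coordinates $\pi(o,0)$ makes $\Pi$ an open polytope in $\mathbb R^d$, with closure $\bar\Pi$. We also describe a policy by its *odds*,

$$u_{o,a}=\pi(o,a)/\pi(o,0),\qquad a\neq0,$$

which range over $(0,\infty)^d$.

All POMDPs below are *ergodic*, meaning that each $\pi\in\Pi$ makes the state process irreducible. We denote the stationary distributions of states and observations by $P_S^\pi$ and $P_O^\pi$. Weighting the states by $b^\pi(s|o)=P_{s,o}P^\pi_S(s)/P^\pi_O(o)$ gives

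$$r^\pi_{o,a}=\sum_s b^\pi(s|o)\,r_{s,a},\qquad P^\pi_{o,a,o'}=\sum_{s,s'}b^\pi(s|o)\,P_{s,a,s'}P_{s',o'} .$$

## 3. Agents and Their Fixed Points

An agent consists of an update rule $U$, either Q-Learning or Sarsa, and an exploration strategy $X:\mathbb R^m\to\Pi$. Under a fixed policy $\pi$, the expected update vanishes when

$$Q(o,a)=r^\pi_{o,a}+\gamma\sum_{o'}P^\pi_{o,a,o'}V(o')\quad\text{for all }o,a. \tag{1}$$

Here $V(o')=\max_{a'}Q(o',a')$ for Q-Learning, and $V(o')=\sum_{a'}\pi(o',a')Q(o',a')$ for Sarsa. The right side is a contraction in $Q$, so (1) has a unique solution, $\mathcal Q_U(\pi)$.

A policy is a *fixed point* if $\pi=X(\mathcal Q_U(\pi))$. The maps $X$ and $\mathcal Q_U$ put these policies in one-to-one correspondence with the tables satisfying $Q=\mathcal Q_U(X(Q))$, so we may count either.

Softmax at temperature $T>0$ sets $\pi(o,a)\propto\exp(Q(o,a)/T)$. Its fixed points are the solutions of

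$$T\log u_{o,a}=\mathcal Q_U(\pi)(o,a)-\mathcal Q_U(\pi)(o,0)\quad\text{for all }o\text{ and }a\ne0. \tag{2}$$

A map is *semialgebraic* if its graph is a finite union of sets, each defined by finitely many polynomial equations and inequalities. We use the following standard facts (Bochnak et al., 1998).

- Compositions of semialgebraic maps are semialgebraic, and each such map has a semialgebraic right inverse on its range.
- The graph of such a map has the dimension of its domain. A semialgebraic set has the dimension of its Zariski closure.
- A semialgebraic function on an open set is, on some ball, analytic and algebraic over the field of rational functions.

Our first lemma describes $\mathcal Q_U$. The connection between aliasing and the degree of the stationary distribution was observed by Müller and Montúfar (2022).

**Lemma 1** *The map $\mathcal Q_U$ is semialgebraic. There is a list of at most $2^d$ rational maps of $u$ such that, at each $u$, $\mathcal Q_U$ agrees with one of them. Each has a common denominator with no zero in $(0,\infty)^d$, and its numerators and denominator have degree at most $2mn_o$ in each $u_{o,a}$.*

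**Proof:** By the Markov chain tree theorem (Anantharam & Tsoucas, 1989), $P_S^\pi(s)$ is proportional to a sum $w_s$ over spanning trees directed toward $s$. Each term is a product of one transition probability out of every other state. The transition probabilities out of $s'$ are linear in $\pi$, and involve the block $\pi(o,\cdot)$ only if $P_{s',o}>0$. Hence $w_s$ has degree at most $n_o$ in that block.

In (1), put $V(o')=\sum_{a'}\tau(o',a')Q(o',a')$. For Sarsa, take $\tau=\pi$. For Q-Learning, let $\tau$ range over the $\prod_o(d_o+1)\le2^d$ deterministic policies, one of which is greedy for $\mathcal Q_U(\pi)$. For each choice, (1) is a nonsingular linear system.

After row $(o,a)$ is multiplied by $\sum_sP_{s,o}w_s>0$, all coefficients are polynomials of degree at most $n_{o'}+1\le 2n_{o'}$ in each block $\pi(o',\cdot)$. Cramer's rule gives degree at most $2mn_{o'}$. Substituting the odds and clearing denominators preserves this bound. Finally, (1) itself is a semialgebraic description of the graph of $\mathcal Q_U$. □

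## 4. An Example Demonstrating That Smoothness Is Not Enough

Consider a POMDP with one observation and three actions. Its nine states record the last two actions taken. The reward is $-1$ if the current action and the two recorded actions are all different, and is zero otherwise.

Under $\pi$, the recorded actions are independent draws from $\pi$. Writing $\rho=\pi(0)\pi(1)\pi(2)$, we have

$$r^\pi_a=-2\rho/\pi(a).$$

There is only one observation, so under either update rule $\mathcal Q_U(\pi)(a)$ equals $r_a^\pi$ plus a term independent of $a$.

Suppose the agent explores by inverse gap weighting, a variant of the rule of Abe and Long (1999):

$$\pi(a)=\frac{T}{\lambda-Q(a)},$$

where $\lambda>\max_aQ(a)$ normalizes the probabilities. This rule has much in common with softmax. It is real-analytic, prefers actions of higher value, and becomes greedy as $T\to0$.

The rule produces $\pi$ exactly when $Q(a)+T/\pi(a)$ is independent of $a$. So $\pi$ is a fixed point exactly when $(T-2\rho)/\pi(a)$ is independent of $a$. For $T<2/27$, the fixed points are therefore the uniform policy and the entire closed curve

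$$\pi(0)\pi(1)\pi(2)=T/2 .$$

In Section 9, we place a softmax agent in the same environment.

## 5. Finitely Many Fixed Points for Exponential Strategies

Call $X$ *exponential* if

$$X(Q)=\Phi(\exp\Psi(Q)),$$

where $\Psi:\mathbb R^m\to\mathbb R^k$ and $\Phi:(0,\infty)^k\to\Pi$ are semialgebraic and $\exp$ acts on each coordinate. This class includes softmax, its mixtures with a fixed policy, and versions in which the temperature depends on the observation or semialgebraically on $Q$.

The idea of our argument is that, along a curve of fixed points, the exponents would be algebraic functions of their own exponentials. Two known theorems show that this is impossible.

**(A)** (Ax, 1971.) Let $y_1,\dots,y_j$, with $j\geq1$, be analytic functions on an interval, and suppose no nontrivial rational linear combination of them is constant. Then the field generated by $y_1,\dots,y_j,e^{y_1},\dots,e^{y_j}$ has transcendence degree at least $j+1$ over the constants.

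**(B)** (Wilkie, 1996; van den Dries & Miller, 1994.) Every set definable in the real field with exponentiation has a finite decomposition into analytic cells. In particular, if it is infinite, it contains a nonconstant analytic arc.

Using (A) to isolate solutions is a familiar technique in the theory of exponential equations (see, e.g., Kirby, 2010). We need the following form.

**Lemma 2** *If $R:(0,\infty)^k\to\mathbb R^k$ is semialgebraic, then $y=R(e^y)$ has finitely many solutions.*

**Proof:** Otherwise, (B) gives a nonconstant analytic arc of solutions $y(t)$, for $|t|<1$. Put $v(t)=e^{y(t)}$. Let $j\ge1$ be the dimension of the rational span of the functions $y_i(t)-y_i(0)$, and number the coordinates so that the first $j$ form a basis.

Some positive integer power of each $v_i$ is a constant times a product of integer powers of $v_1,\dots,v_j$. So the field $\mathbb R(v)$ has transcendence degree at most $j$, and the Zariski closure $W$ of the arc $v$ has dimension at most $j$.

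The arc $(v,y)$ lies in the graph of $R$ over $W\cap(0,\infty)^k$. This graph, and hence its Zariski closure, has dimension at most $j$. Thus $\mathbb R(v,y)$ has transcendence degree at most $j$, contradicting (A). □

**Theorem 1** *For any ergodic POMDP and any exponential strategy, Q-Learning and Sarsa have finitely many fixed points.*

**Proof:** If $Q=\mathcal Q_U(X(Q))$, then $y=\Psi(Q)$ solves $y=R(e^y)$ for the semialgebraic map $R=\Psi\circ\mathcal Q_U\circ\Phi$. Lemma 2 leaves finitely many choices for $y$, and each determines $Q=\mathcal Q_U(\Phi(e^y))$. □

**Corollary 1** *For any ergodic POMDP and any $T>0$, the set of softmax fixed points is finite and nonempty.*

Nonemptiness is the result of Perkins and Pendrith (2002).

## 6. Infinitely Many Fixed Points for Algebraic Strategies

We now show that the example of Section 4 has a counterpart for every sufficiently flexible semialgebraic strategy. First we build POMDPs with prescribed rational rewards $r^\pi_{o,a}$.

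The tool is Pólya's theorem: if a homogeneous polynomial in $\xi$ is positive on the closed simplex, then its product with any sufficiently high power of $\sum_i\xi_i$ has all coefficients positive (Hardy et al., 1952, Theorem 56). Mossel and Peres (2005) use it similarly to realize rational functions by finite automata.

**Lemma 3** *Let $N_{o,a}$ and $D$ be polynomials in $\pi$, with $D>0$ on $\bar\Pi$. There is an ergodic POMDP in which $r^\pi_{o,a}=N_{o,a}(\pi)/D(\pi)$ and $P^\pi_{o,a,o'}=1/|O|$ for all $\pi\in\Pi$.*

**Proof:** The numbers $\xi_{o,a}=\pi(o,a)/|O|$ form a point in the simplex on observation-action pairs. Express $D$ and $N_{o,a}$ in terms of $\xi$. Adding a large multiple of $\sum_o(\sum_a\xi_{o,a}-1/|O|)^2$ makes $D$ positive on the whole closed simplex, without changing it on $\bar\Pi$.

Homogenize using $\sum\xi_{o,a}=1$ and apply Pólya's theorem. For some $k\geq1$ we obtain, on $\Pi$,

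$$D=\sum_wD_w\,\xi^w,\qquad N_{o,a}=\sum_wN_{o,a,w}\,\xi^w,\qquad D_w>0 .$$

Here $w$ ranges over words of $k$ observation-action pairs, and $\xi^w$ is the product of the corresponding coordinates.

Take states $(o,w)$, of which the agent observes $o$. Action $a$ earns $N_{o,a,w}/D_w$. With probability $(\min_{w'}D_{w'})/D_w$, it also appends $(o,a)$ to $w$ and deletes the oldest pair. Otherwise $w$ is unchanged. The next observation is drawn uniformly and independently.

This chain is irreducible. Its word is a shift register with mean holding time proportional to $D_w$, so the stationary probability of $(o,w)$ is proportional to $D_w\xi^w$. Both formulas follow. □

**Theorem 2** *Let $d\ge2$, and let $X$ be a semialgebraic strategy whose range has nonempty interior in $\Pi$. For either update rule and any $\gamma$, there is an ergodic POMDP whose fixed points include a set homeomorphic to a $(d-1)$-dimensional sphere.*

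**Proof:** Choose a semialgebraic map $q$ on an open ball $B\subset\Pi$ with $X(q(\pi))=\pi$. Define

$$g_{o,a}(\pi)=q(\pi)(o,a)-\frac{\gamma}{|O|}\sum_{o'}V(o'),$$

where $V$ is computed from $q(\pi)$ and $\pi$ as in (1). In a POMDP from Lemma 3, if $N_{o,a}(\pi)/D(\pi)=g_{o,a}(\pi)$ for all $o,a$, then $q(\pi)$ solves (1), and so $\pi$ is a fixed point. It therefore suffices to make $g$ agree with such a rational map on a sphere.

Shrink $B$ so that each $g_{o,a}$ is analytic and algebraic over the field $\mathbb R(\pi)$. By the primitive element theorem, some real linear combination $t$ of these functions generates the same extension field as all of them together. After multiplying $t$ by a nonzero polynomial, we may assume that

$$F(\pi,t(\pi))=0$$

for a polynomial $F(\pi,z)$ that is monic in $z$. Since $t$ is a generator, there are polynomials $b\not\equiv0$ and $C_{o,a}$ with

$$b(\pi)\,g_{o,a}(\pi)=C_{o,a}(\pi,t(\pi)).$$

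Choose a closed ball $B'\subset B$, with center $\pi_0$, on which $b$ has no zero. Since $F$ is monic, the roots of $F(\pi,\cdot)$ have modulus at most some $M$ for all $\pi\in\bar\Pi$. Put

$$h(\pi)=t(\pi_0)-1+K\|\pi-\pi_0\|^2 .$$

For large $K$, we have $h>M$ outside the interior of $B'$, and $h-t$ is strictly convex on $B'$. The function $h-t$ is negative at $\pi_0$ and positive on the boundary of $B'$. Its zero set $\Sigma$ in $B'$ thus meets each ray from $\pi_0$ exactly once, and is homeomorphic to a sphere.

Now take

$$D=b^2+F(\pi,h(\pi))^2,\qquad N_{o,a}=b\,C_{o,a}(\pi,h(\pi)).$$

The first term of $D$ is positive on $B'$, and the second is positive on the rest of $\bar\Pi$. On $\Sigma$ we have $h=t$, so $D=b^2$ and $N_{o,a}=b^2g_{o,a}$. Lemma 3 completes the proof. □

In particular, for $d\ge2$, the finiteness guarantee is lost if the exponential in softmax is replaced by any nonconstant positive rational function, however good an approximation it may be.

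## 7. An Upper Bound for Softmax

Although (2) contains logarithms, its derivatives are rational on each branch of Lemma 1. Khovanskii's (1991) extension of Rolle's theorem can therefore replace the equations, one at a time, by polynomial equations. Bihan and Sottile (2007) treat other logarithmic systems in this way. We give a version that tracks each variable's degree separately, and then extend the count to degenerate solutions.

A solution of a square system is *nondegenerate* if the Jacobian is nonsingular there. Let $c_k=k!\,(2^{k+1}k)^k$.

**Lemma 4** *Let $G=(G_1,\dots,G_k)$ be smooth near a closed box in $\mathbb R^k$. Suppose its first partial derivatives are rational, with a common denominator $E$ having no zero on the box. Suppose that $E$ and all the numerators have degree at most $e_l$ in the $l$-th variable, where $e_l\geq1$. Then, for any $v$, the system $G=v$ has at most $c_k\prod_le_l$ nondegenerate solutions in the interior of the box.*

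**Proof:** Parametrize the $l$-th side of the box as $\alpha_l+\beta_l\cos\theta_l$. This turns $G$ into a smooth map $g$ on the $k$-dimensional torus, and nondegenerate interior solutions lift to nondegenerate solutions. For any smooth map $f$ from the torus to $\mathbb R^k$, let $\nu(f)$ be the supremum over $v$ of the number of nondegenerate solutions of $f=v$.

We claim that $\nu$ does not decrease when a component $f_j$ is replaced by $h=\lambda\det Df$, where $\lambda$ is smooth and nowhere zero.

To see this, mark $N$ nondegenerate solutions of $f=v$. They persist under small changes of $v$. By Sard's theorem, we may therefore assume that $(v_i)_{i\ne j}$ is a regular value of $(f_i)_{i\ne j}$. The corresponding level set $\Gamma$ is a finite union of circles. The cofactors of row $j$ of $Df$ form a nowhere zero tangent field on $\Gamma$, along which $f_j$ has derivative $\det Df$.

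The marked points cut the circles containing them into $N$ open arcs. On each arc, $f_j$ is nonconstant and has equal values at the two ends. So $h$ takes both signs on each arc, and hence takes all values near zero. Choosing a regular value of $h|_\Gamma$ near zero gives $N$ nondegenerate solutions of the new system. This proves the claim.

Apply the claim successively, replacing $g_j$ by

$$h_j=E^{k-j+1}\det D(h_1,\dots,h_{j-1},g_j,\dots,g_k).$$

Say that a trigonometric polynomial has *size* $K$ if its degree in $\theta_l$ is at most $Ke_l$ for all $l$. Each $E\,\partial g_i/\partial\theta_l$ has size 2. Differentiation preserves size, and sizes add under multiplication. By induction, $h_j$ has size $2k+\sum_{i<j}2^ik=2^jk$.

Set $z_l=e^{i\theta_l}$ and clear negative powers. Each equation $h_j=v_j$ becomes a polynomial equation of degree at most $D_l=2^{k+1}ke_l$ in $z_l$. By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), $k$ such equations have at most $k!\prod_lD_l$ isolated complex solutions. Thus $\nu(g)\le\nu(h_1,\dots,h_k)\le c_k\prod_le_l$. □

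**Theorem 3** *For any ergodic POMDP, any $\gamma$, and any $T>0$, the number of softmax fixed points of Q-Learning or Sarsa is at most*

$$(14m)^d\,c_{2d}\,\prod_o n_o^{d_o}.$$

**Proof:** By (2) and Lemma 1, every fixed point is a zero of one of at most $2^d$ maps of the form

$$F_i(u)=\log u_i-N_i(u)/D(u),\qquad i=1,\dots,d .$$

Here $N_i$ and $D$ have degree at most $2mn_o$ in $u_{o,a}$, and $D$ has no zero in $(0,\infty)^d$. Fix one such $F$, and write $J$ for its Jacobian matrix. By Lemma 2, $F$ has a finite number $L$ of zeros, some of which may be degenerate.

Put $H=\frac12\|F\|^2$. Surround the zeros by disjoint closed balls in $(0,\infty)^d$, so that $H>0$ on their boundaries. For every small enough $\eta\in\mathbb R^d$, the function $H(u)-\eta\cdot u$ has an interior minimum in each ball. By Sard's theorem, we may take $\eta$ to be a regular value of $\nabla H=J^\top F$. We obtain $L$ points at which $\nabla H=\eta$ and $\nabla^2H$ is nonsingular.

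Each of these points, together with $y=F(u)$, solves the following system in $2d$ variables:

$$F(u)-y=0,\qquad J(u)^\top y=\eta . \tag{3}$$

These solutions are nondegenerate. Indeed, a vector $(\dot u,\dot y)$ in the kernel of the Jacobian of (3) satisfies $\dot y=J\dot u$, and hence

$$0=\Big(\sum_iF_i\nabla^2F_i+J^\top J\Big)\dot u=\nabla^2H\,\dot u .$$

The partial derivatives of (3) have common denominator $E=(u_1\cdots u_d)^2D^3$. This denominator and the numerators have degree at most $6mn_o+2\le7mn_o$ in $u_{o,a}$, and at most one in each $y_i$. Lemma 4, applied to a large box in $(0,\infty)^d\times\mathbb R^d$, gives

$$L\le c_{2d}(7m)^d\prod_on_o^{d_o}.$$

Summing over the choices of $F$ proves the theorem. □

## 8. Lower Bounds for Softmax

The upper bound counts all fixed points, including those that repel the learning process. We now show that its order is attained by attracting ones. The mean dynamics of learning are

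$$\dot Q(o,a)=\omega(o,a)\Big[r^\pi_{o,a}+\gamma\sum_{o'}P^\pi_{o,a,o'}V(o')-Q(o,a)\Big], \tag{4}$$

where $\pi=X(Q)$ and $\omega(o,a)=P_O^\pi(o)\pi(o,a)$. Call a fixed point *stable* if the right side of (4) is smooth near it and all eigenvalues of the Jacobian there have negative real part.

**Theorem 4** *Fix the observation and action sets, $\gamma$, $T$, and integers $n_o\ge|A(o)|$. There is an ergodic POMDP, with deterministic observations and at most $n_o$ states producing $o$, in which softmax Q-Learning and softmax Sarsa each have at least*

$$\prod_{o:\,d_o\ge1}\Big(\frac{n_o}{3d_o}\Big)^{d_o}$$

*stable fixed points.*

**Proof:** Behind each observation $o$ we place a star of states. It has a hub and, for each $a\ne0$, an arm $(o,a,1),\dots,(o,a,L_o)$, where $L_o=\lfloor(n_o-1)/d_o\rfloor\ge1$. We write $(o,a,0)$ for the hub, whatever $a$ may be. If $d_o=0$, the star consists of its hub. The transitions are as follows.

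- From a hub, under any action, the environment moves to a uniformly chosen hub with probability $1/2$.
- From $(o,a,j)$ with $j<L_o$, action $a$ leads to $(o,a,j+1)$ with probability $1/2$.
- From $(o,a,j)$ with $j>0$, action $0$ leads to $(o,a,j-1)$ with probability $1/2$.

With all remaining probability, the state is unchanged. The chain is irreducible. By detailed balance, the stationary weight of $(o,a,j)$ is proportional to $u_{o,a}^j$. Let

$$Z_o(u)=1+\sum_{a\ne0}\sum_{j=1}^{L_o}u_{o,a}^j .$$

The distribution of the next observation does not depend on the action, so we write it as $P^\pi_{o,o'}$.

Choose a polynomial $f_o(z)=\sum_{j=0}^{L_o}f_{o,j}z^j$ with $f_o(0)>0$ and with $L_o$ simple roots in $(0,1)$. Give reward $Kf_{o,j}$ for action $a$ in state $(o,a,j)$, and zero reward otherwise. Under either update rule, (2) becomes

$$f_o(u_{o,a})=\frac TK\,Z_o(u)\log u_{o,a}. \tag{5}$$

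For each $(o,a)$ with $a\neq0$, select a root of $f_o$ at which $f_o'<0$. The number of choices is

$$\lceil L_o/2\rceil\ge(L_o+1)/3\ge n_o/(3d_o).$$

By the implicit function theorem, each joint selection is the limit of a solution of (5) as $K\to\infty$. We show that these solutions are stable for large $K$.

Use coordinates $x_{o,a}=Q(o,a)-Q(o,0)$ and $y_o=Q(o,0)$. The policy depends only on $x$. Near our fixed points all $x_{o,a}$ are negative, so $V(o)=y_o+v_o(x)$, with $v_o=0$ for Q-Learning and $v_o=\sum_{a\neq0}\pi(o,a)x_{o,a}$ for Sarsa.

At the fixed points, $x=T\log u$ stays bounded as $K\to\infty$. So does $y$, because $y=\gamma P^\pi(y+v)$, and so does $Kf_o(u_{o,a})$, by (5). The brackets in (4) vanish, so derivatives of $\omega$ do not contribute to the Jacobian. It therefore has the form

$$\begin{pmatrix}-K\Lambda+O(1)&O(1)\\ O(1)&\Omega(\gamma P^\pi-I)\end{pmatrix}.$$

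Here $\Omega$ is diagonal with entries $\omega(o,0)$, and $\Lambda$ is diagonal with entries $-\omega(o,a)u_{o,a}f_o'(u_{o,a})/(TZ_o)$. All these diagonal entries have positive limits.

Rescaling $x$ by $\sqrt K$ makes the upper right block $O(\sqrt K)$ and the lower left block $O(1/\sqrt K)$. For large $K$, the Gershgorin discs of the upper rows lie in the open left half-plane. The disc of lower row $o$ extends no further right than $-(1-\gamma)\omega(o,0)+O(1/\sqrt K)$, which is also negative. □

Multiplying all rewards and $T$ by the same positive constant changes neither the fixed policies nor their stability. The examples can thus be given rewards in $[-1,1]$ by lowering the temperature.

**Corollary 2** *Fix the observation and action sets. Among ergodic POMDPs in which at most $n_o\ge|A(o)|$ states can produce $o$, the largest number of softmax fixed points is $\Theta(\prod_on_o^{d_o})$. Among ergodic POMDPs with at most $n$ states, it is $\Theta(n^d)$. Both statements also hold for stable fixed points.*

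This combines Theorems 3 and 4. For the second lower bound, take $n_o=\lfloor n/|O|\rfloor$. In the simplest case we can give the exact answer.

**Theorem 5** *With one observation, two actions, and $n$ states, softmax Q-Learning and softmax Sarsa have at most $2n-1$ fixed points. For any $T$ and $\gamma$, every set of $2n-1$ policies in $\Pi$ is the set of fixed points of some such POMDP.*

**Proof:** Let $x=\log(\pi(1)/\pi(0))$. The tree weights in Lemma 1 are now homogeneous of degree $n-1$ in $\pi$. Equation (2), which reads $Tx=r_1^\pi-r_0^\pi$, therefore takes the form

$$f(x)=\sum_{j=0}^{n-1}(\alpha_jx+\beta_j)e^{jx}=0,$$

with the $\alpha_j$ not all zero. By Rolle's theorem, an operator $\frac d{dx}-i$ lowers the number of real zeros by at most one. Removing the exponents one at a time shows that a nonzero sum of this form with $n$ exponents has at most $2n-1$ zeros.

Conversely, prescribe $2n-1$ values of $x$. There are $2n$ coefficients, so some nonzero $f$ vanishes at all of these values, and hence nowhere else. We claim that its $\alpha_j$ are nonzero and have a common sign. This is clear for $n=1$.

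For $n\ge2$, fix $j\le n-2$ and apply $\prod_{i\ne j,j+1}(\frac d{dx}-i)^2$ to $f$. Dividing by $e^{jx}$ gives a function

$$g(x)=(Ax+B)+(A'x+B')e^x$$

with at least three zeros. The coefficients $A$ and $A'$ are positive multiples of $\alpha_j$ and $\alpha_{j+1}$. Also $g\not\equiv0$, since otherwise $f$ would involve only $n-2$ exponents.

The derivative $g'$ has at least two zeros. If $A'=0$, this forces $g\equiv0$, so we may assume, changing signs if necessary, that $A'>0$. Then $g''$ has a single zero, lying between two zeros of $g'$, and is negative to its left. Thus $g'$ decreases strictly from its limit $A$ at $-\infty$ to the value zero. Hence $A>0$, which proves the claim.

Take all $\alpha_j>0$, and let $\kappa=\min_j\alpha_j$. Use states $0,\dots,n-1$. In state $j$, action 1 moves up and action 0 moves down, each with probability $\kappa/\alpha_j$ when the move is possible. Otherwise the state is unchanged. Detailed balance gives stationary weights $\alpha_je^{jx}$. With rewards $r_{j,0}=0$ and $r_{j,1}=-T\beta_j/\alpha_j$, equation (2) is exactly $f(x)=0$. □

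## 9. Example Revisited

We return to the POMDP of Section 4, now with softmax exploration. A policy is a fixed point exactly when

$$T\log\pi(a)+2\rho/\pi(a)$$

is independent of $a$. The function $z\mapsto T\log z+2\rho/z$ first decreases and then increases, so it takes each value at most twice. Two of the three action probabilities must therefore agree.

Up to order, then, $\pi=(p,p,1-2p)$, and the condition becomes

$$T\log\frac{1-2p}{p}=2p(1-3p).$$

One solution is $p=1/3$. The others satisfy $T=\phi(p)$, where

$$\phi(p)=2p\int_0^1p^t(1-2p)^{1-t}\,dt .$$

The integral is concave in $p$, so $\phi$ is strictly log-concave on $(0,1/2)$. It tends to zero at both ends, and $\phi(1/3)=2/9$. For $T<2/9$, there is consequently exactly one solution on each side of $1/3$. Each gives three policies.

Thus, at every temperature for which inverse gap weighting has a closed curve of fixed points, softmax has exactly seven.

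## 10. Conclusions and Future Work

Continuity of the exploration strategy guarantees that Q-Learning and Sarsa have a fixed point. We showed that softmax also guarantees finitely many, while no semialgebraic strategy covered by Theorem 2 does. For given observation and action sets, the worst-case number for softmax is determined up to constant factors by the aliasing, through the product $\prod_on_o^{d_o}$. The upper bound does not depend on the rewards, the discount rate, the temperature, or the mixing time.

The proof of Theorem 1 uses nothing about the update rule except that $\mathcal Q_U$ is semialgebraic, so it applies to any other rule with that property. Lemma 2 likewise shows that every finite game has finitely many logit equilibria at every positive temperature.

Our bounds do not match in their dependence on $d$. The constant in Theorem 3 is $2^{O(d^2)}m^d$, and we do not know whether the quadratic exponent can be removed. We have also counted fixed points without showing that learning reaches one. It need not do so in general, since learning can cycle around a unique equilibrium in closely related aggregated models (*Coarse Learning in Markov Decision Problems*, 2026). Lastly, some natural strategies, such as adding Gaussian noise to the action values and acting greedily, are covered by neither Theorem 1 nor Theorem 2. It would be useful to know whether they also guarantee finiteness.

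## References

Abe, N., & Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *Proceedings of the Sixteenth International Conference on Machine Learning*.

Anantharam, V., & Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, *8*, 189–192.

Asadi, K., & Littman, M. L. (2017). An alternative softmax operator for reinforcement learning. *Proceedings of the 34th International Conference on Machine Learning*.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, *93*, 252–268.

Bihan, F., & Sottile, F. (2007). New fewnomial upper bounds from Gale dual polynomial systems. *Moscow Mathematical Journal*, *7*, 387–407.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

*Coarse learning in Markov decision problems* (2026). arXiv:2612.17088.

Hardy, G. H., Littlewood, J. E., & Pólya, G. (1952). *Inequalities* (2nd ed.). Cambridge University Press.

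Khovanskii, A. G. (1991). *Fewnomials*. American Mathematical Society.

Kirby, J. (2010). Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, *42*, 879–890.

McKelvey, R. D., & Palfrey, T. R. (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior*, *10*, 6–38.

Mehta, P., & Meyn, S. (2026). Optimistic training and convergence of Q-learning: Extended version. arXiv:2602.06146.

Morgan, A., & Sommese, A. (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, *24*, 101–113.

Mossel, E., & Peres, Y. (2005). New coins from old: Computing with unknown bias. *Combinatorica*, *25*, 707–724.

Müller, J., & Montúfar, G. (2022). The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *International Conference on Learning Representations*.

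Perkins, T. J., & Pendrith, M. D. (2002). On the existence of fixed points for Q-Learning and Sarsa in partially observable domains. *Proceedings of the Nineteenth International Conference on Machine Learning*.

Perkins, T. J., & Precup, D. (2002). A convergent form of approximate policy iteration. *Advances in Neural Information Processing Systems 15*.

Singh, S., Jaakkola, T., & Jordan, M. (1994). Learning without state-estimation in partially observable Markovian decision processes. *Proceedings of the Eleventh International Conference on Machine Learning*.

van den Dries, L., & Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, *85*, 19–56.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, *9*, 1051–1094.
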